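# LP Constraints over a Fixed Signature: Almost-Linear Time without Immediate Precedence, NP-Complete with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manandhar (1995) gave a sound, complete and terminating consistency check for a feature logic with linear precedence (LP) constraints, and left its complexity open. We extend the logic with sorted LP rules and with guards on equations and sorts, and give a deterministic incremental procedure with total running time $(km)^{1+o(1)}$. Here $m$ is the input size and $k$ is the number of precedence relations times the number of sorts. Under a known hypothesis on detecting directed cycles, the factor $k$ cannot be improved polynomially. When immediate precedence is added, every consistent system still has a totally ordered model, but a single such constraint makes consistency NP-complete.

**Subject areas:** feature logic, word order, complexity of constraint solving

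## 1 Introduction

Accounts of word order in HPSG that follow Reape (1993) collect signs into *domains*, and build the domain of a phrase from the domains of its daughters. The order of the signs is then restricted by statements such as (1) and (2).

(1) Every element of the domain $D$ precedes the verb $v$.

(2) Within $D$, every pronoun precedes every full NP.

A parser or generator accumulates such statements while unification identifies signs and enlarges domains. After each step it needs to know whether some order is still possible. This paper is about the cost of that test.

### 1.1 Manandhar's approach

Manandhar (1995) treats domains as sets and adds precedence to feature logic as a primitive. His main result is that a system of deterministic rewrite rules for this logic is sound, complete and terminating. He gives no time bound, but expects a polynomial one.

We know of no later published bound for this logic. A polynomial bound can be obtained by counting derivable constraints, in the manner of Ganzinger and McAllester (2001). However, the rules write out every derived precedence, so the chain $x_1<\dots<x_n$ already has a normal form of size $\Theta(n^2)$.

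Three matters are left unresolved:

- The procedure needs at least quadratic time and space in the worst case.
- Guarded statements such as (2) are motivated, but the theorems do not cover them.
- It is left open whether models can be linearised in the presence of immediate precedence. The rules proposed for that constraint are also incomplete, as we show in section 5.1.

Theorems 1–3 below strengthen Manandhar's three theorems. They cover his logic (without immediate precedence) together with statements like (2) and guards on equations and sorts. The model they produce is totally ordered. For a fixed set of precedence relations and sorts, all the consistency checks on a growing system of size $m$ take $m^{1+o(1)}$ time in total. Theorem 4 gives matching conditional lower bounds, and Theorems 5–7 deal with immediate precedence.

The closest related results concern Ord-Horn constraints (Nebel and Bürckert, 1995), which form a fragment of our logic with no sets, features or sorts. The best published bounds we know for them are quadratic; see Bodirsky and Kára (2010), who credit the first such bound to Koubarakis. Our bound is $m^{1+o(1)}$ for this fragment too.

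Several ingredients are borrowed. We use the algorithm of Chen et al. (2024) for incremental strongly connected components as a black box. Exchanging equations between solvers goes back to Nelson and Oppen (1979), and our bookkeeping follows Downey, Sethi and Tarjan (1980) and Dowling and Gallier (1984). Representing an extended object by two end points is familiar from interval reasoning (Vilain and Kautz, 1986). What we add is an exact encoding of the whole logic, including nested and possibly empty domains, in graphs that stay of linear size when $k$ is fixed.

## 2 Outline of an alternative approach

In a German verb cluster, the arguments of an embedded verb mix with those of the verb above it.

(3) dass niemand ihn zu stören wagt
  *that nobody him to disturb dares*
  'that nobody dares to disturb him'

(4) dass ihn niemand zu stören wagt

Schematically, the $i$-th verb $v_i$ has an argument $x_i$ and a domain $D_i$, subject to:

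(5) $x_i\in D_i,\qquad D_i\subseteq D_{i+1},\qquad D_i<v_i$

With $n$ verbs this entails $x_i<v_j$ for all $i\le j$. None of these $n(n+1)/2$ facts follows from the others by transitivity. So it is not enough to avoid computing a transitive closure. We must also avoid listing the members of the domains.

We give each domain two auxiliary vertices, $lo(D)$ and $hi(D)$. Every member of $D$ can be reached from $lo(D)$ and can reach $hi(D)$. The relevant arcs for (5) are:

(6) $x_i\to hi(D_i),\qquad hi(D_i)\to hi(D_{i+1}),\qquad hi(D_i)\to v_i$

There is no arc from $lo(D)$ to $hi(D)$, since an empty domain must not transmit precedence.

Features need no separate mechanism, because a set equals $\{y\}$ exactly when $y$ is both its first and its last element. For (2), we keep one pair of auxiliary vertices per sort and attach a sign when its sort becomes known. This covers LP rules that become applicable only after later unifications, a difficulty studied by Morawietz (1995).

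## 3 A feature logic with guarded LP constraints

**Syntax**

Let $\mathcal F$ be any set of attributes. Let $\mathcal P$ be a finite non-empty set of precedence symbols, and $\mathcal S$ a finite set of sorts containing $\top$. Put $k=|\mathcal P|\,|\mathcal S|$.

A *set term* $t$ has the form $f(x)$, with $f\in\mathcal F$ and $x$ a variable. An *operand* $A$ is either a variable or an expression $t/s$ with $s\in\mathcal S$. We write $t$ for $t/\top$.

$$
\begin{array}{lll}
\phi,\psi\longrightarrow & x=y & \text{equation}\\
& s(x) & \text{sort constraint}\\
& y\in t & \text{membership}\\
& t\subseteq t' & \text{inclusion}\\
& A:p^+:B & \text{precedence}\\
& A:p^*:B & \text{precedence or equality}\\
& \bot & \text{failure}\\
& \textit{if }\Gamma\textit{ then }\phi & \text{conditional}\\
& \phi\ \&\ \psi & \text{conjunction}
\end{array}
$$

The *guard* $\Gamma$ is a conjunction of equations and sort constraints. The *size* of a constraint is its number of symbol occurrences.

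**Semantics**

An interpretation $I$ has a non-empty universe $U$ and assigns:

- to each attribute $f$, a binary relation $f^I$ on $U$;
- to each sort $s$, a set $s^I\subseteq U$, with $\top^I=U$;
- to each $p\in\mathcal P$, a binary relation $p^I$ whose transitive closure $<_p$ is irreflexive.

Apart from the sorts, these are Manandhar's interpretations. The reflexive closure $\le_p$ of $<_p$ is a partial order. We call $I$ **linear** if $U$ is finite and each $p^I$ is the successor relation of a total order on $U$.

Write $f^I(e)$ for the set of $f^I$-successors of $e$. Under an assignment $\alpha$, operands denote sets:
$$[\![x]\!]=\{\alpha(x)\},\qquad [\![f(x)/s]\!]=f^I(\alpha(x))\cap s^I .$$
The constraint $A:p^+:B$ holds if $e<_p e'$ for all $e\in[\![A]\!]$ and $e'\in[\![B]\!]$. The constraint $A:p^*:B$ is defined in the same way with $\le_p$. A conditional is a material implication, and the remaining forms have their usual meaning. A constraint is *consistent* if it has a model $I,\alpha$.

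Manandhar's domain precedence constraints are already in this syntax. His other forms are equivalent to the following, where $R$ is $p^+$ or $p^*$.

| His constraint | Equivalent form |
|---|---|
| $x=\exists f:y$ | $y\in f(x)$ |
| $x=\exists R:y$ | $x:R:y$ |
| $x=f:\supseteq g(y)$ | $g(y)\subseteq f(x)$ |
| $x=[f\ p\ 1]y$ | $y\in f(x)\ \&\ y:p^*:f(x)$ |
| $x=f:y$ | $y\in f(x)\ \&\ y:p^*:f(x)\ \&\ f(x):p^*:y$ |

In the last line any $p\in\mathcal P$ will do. By antisymmetry, the right side says that $f^I(\alpha(x))=\{\alpha(y)\}$. We keep $x=f:y$ as an abbreviation and call it a *feature constraint*.

Statement (2) becomes $dom(x)/pron:p^+:dom(x)/full$. A disequation $x\ne y$ becomes *if* $x=y$ *then* $\bot$.

## 4 Constraint Solving

A *system* $C$ is a finite set of constraints, read conjunctively. Conjunctions are always split into their conjuncts. Let $\mathcal V$ and $\mathcal T$ be the sets of variables and of set terms occurring anywhere in the input, including inside conditionals. We assume that $\mathcal V\neq\emptyset$ and that $C$ contains $\top(x)$ for every $x\in\mathcal V$.

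The solver uses one auxiliary constraint, $t\doteq t'$, which never occurs in the input. It counts everywhere as the two inclusions $t\subseteq t'$ and $t'\subseteq t$. Let $\sim$ be the equivalence on $\mathcal V$ generated by the equations in $C$. Let $\approx$ be the equivalence on $\mathcal T$ generated by the constraints $t\doteq t'$ in $C$.

For each $p\in\mathcal P$, the system determines a directed graph $G_p$. Its vertices are the variables, together with a *lower* vertex $lo(t/s)$ and an *upper* vertex $hi(t/s)$ for all $t\in\mathcal T$ and $s\in\mathcal S$. For a variable we put $lo(x)=hi(x)=x$. The arcs are given in figure 1; loops and parallel arcs are allowed. *Component* always means strongly connected component.

| Type | Present in $C$ | Arcs of $G_p$ |
|---|---|---|
| (E) | $x=y$ | $x\to y$ and $y\to x$ |
| (M) | $y\in t$ and $s(y)$ | $lo(t/s)\to y$ and $y\to hi(t/s)$ |
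| (I) | $t\subseteq t'$ | $hi(t/s)\to hi(t'/s)$ and $lo(t'/s)\to lo(t/s)$, for every $s$ |
| (P) | $A:R:B$ with $R\in\{p^+,p^*\}$ | $hi(A)\to lo(B)$, called *strict* if $R=p^+$ |

*Figure 1: The precedence graphs*

The rules are given in figure 2. A guard *holds in* $C$ if its sort constraints belong to $C$ and each of its equations $x=y$ satisfies $x\sim y$.

| Rule | Condition | Action |
|---|---|---|
| (Cycle) | $x,y$ lie in one component of some $G_p$, and $x\not\sim y$ | add $x=y$ |
| (Congr) | $f(x),f(y)\in\mathcal T$, $x\sim y$ and $f(x)\not\approx f(y)$ | add $f(x)\doteq f(y)$ |
| (Sort) | $s(x)$ is in $C$, $x\sim y$ and $s(y)$ is not in $C$ | add $s(y)$ |
| (Guard) | *if* $\Gamma$ *then* $\phi$ is in $C$, and $\Gamma$ holds in $C$ | replace the conditional by $\phi$ |

*Figure 2: Constraint solving rules*

A system is in **normal form** when no rule applies. It has a **clash** when it contains $\bot$, or when some strict arc has both ends in one component.

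### 4.1 Soundness, Completeness and Termination

For the proofs we define the *known members* $M(A)$ of an operand. The solver never computes these sets. Put $M(x)=\{x\}$. Let $M(t/s)$ consist of the variables $y$ for which $C$ contains $s(y)$, a membership $y\in t_0$, and a chain of inclusions $t_0\subseteq t_1,\dots,t_{j-1}\subseteq t_j$ with $j\ge0$ and $t_j=t$.

A *segment* is a walk of positive length that starts and ends at variables and meets no variable in between.

**Lemma 1.** *The following hold in each $G_p$.*

*(a) Let $A:R:B$ be in $C$ with $R\in\{p^+,p^*\}$, and let $y\in M(A)$ and $z\in M(B)$. Then some segment from $y$ to $z$ uses the arc of this constraint.*

*(b) A segment from $y$ to $z$ is either a single (E)-arc or contains exactly one (P)-arc. In the second case, the constraint $A:R:B$ of that arc has $y\in M(A)$ and $z\in M(B)$.*

*(c) Every closed walk through a (P)-arc meets a variable.*

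*Proof.* (a) If $A$ is a variable, then $y=hi(A)$. If $A=t/s$, the constraints witnessing $y\in M(A)$ give the walk $y\to hi(t_0/s)\to\dots\to hi(t/s)$. Symmetrically we get from $lo(B)$ to $z$. The arc of the constraint joins the two walks.

(b) Arcs of types (M) and (I) come in four kinds: variable to upper, upper to upper, lower to lower, and lower to variable. A (P)-arc leads from a variable or upper vertex to a variable or lower vertex.

An (E)-arc joins two variables, so it can only be a whole segment. Any other segment therefore passes through zero or more upper vertices, takes one (P)-arc, and then passes through zero or more lower vertices.

If it passes through no upper vertex, then $A$ is $y$. Otherwise its first part is an (M)-arc followed by (I)-arcs, all for the same sort, and these arcs witness $y\in M(A)$. The last part witnesses $z\in M(B)$ in the same way.

(c) After a (P)-arc, a walk that avoids variables stays among the lower vertices. No (P)-arc starts at a lower vertex. ∎

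**Theorem 1 (Soundness).** *If a rule transforms $C$ into $C'$, then $C$ and $C'$ have the same models. A system with a clash has no model.*

*Proof.* Let $I,\alpha$ be a model of $C$. The definition of $M$ gives $\alpha(M(A))\subseteq[\![A]\!]$. A walk between variables splits into segments. So by Lemma 1(b), a walk from $y$ to $z$ in $G_p$ implies $\alpha(y)\le_p\alpha(z)$, and the inequality is strict if the walk uses a strict arc.

By antisymmetry, the equation added by (Cycle) holds in the model. Since $x\sim y$ implies $\alpha(x)=\alpha(y)$, so do the constraints added by (Congr) and (Sort). These three rules delete nothing. For (Guard), both $C$ and $C'$ entail $\Gamma$, and under $\Gamma$ the conditional is equivalent to $\phi$.

A strict arc inside a component lies on a closed walk. By Lemma 1(c) this walk meets a variable $x$, which would give $\alpha(x)<_p\alpha(x)$. ∎

**Theorem 2 (Completeness).** *A clash-free system $C$ in normal form has a linear model in which $\alpha(x)=\alpha(y)$ exactly when $x\sim y$.*

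*Proof.* Let $U=\mathcal V/{\sim}$, and let $\alpha(x)=[x]$ be the class of $x$.

Let $s^I$ consist of the classes $[x]$ with $s(x)$ in $C$. Since (Sort) does not apply,

(7) $[x]\in s^I$ if and only if $s(x)$ is in $C$.

For $f(x)\in\mathcal T$, put $f^I([x])=\alpha(M(f(x)))$. Let $f^I$ be empty at all other classes. This is well defined. Indeed, if $x\sim y$ and $f(x),f(y)\in\mathcal T$, then $f(x)\approx f(y)$ because (Congr) does not apply, and hence $M(f(x))=M(f(y))$. Together with (7), this gives

(8) $[\![A]\!]=\alpha(M(A))$ for every operand $A$ built from $\mathcal V$ and $\mathcal T$.

Fix $p$. Equivalent variables lie in one component of $G_p$ because of the (E)-arcs. The converse holds because (Cycle) does not apply. A topological sort of the components therefore induces a total order on $U$ with the following property:

(9) If $G_p$ has a walk from $y$ to $z$, then $[y]\le_p[z]$.

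Take any total order satisfying (9), and let $p^I$ be its successor relation.

We now check the constraints of $C$. Equations and sort constraints hold by construction. Memberships and inclusions hold by (8) and the definition of $M$.

Consider $A:R:B$ with $R\in\{p^+,p^*\}$. By (8), it suffices to compare $[y]$ and $[z]$ for $y\in M(A)$ and $z\in M(B)$. Lemma 1(a) and (9) give $[y]\le_p[z]$. If $R=p^+$ and $y\sim z$, then (E)-arcs complete the segment to a closed walk through a strict arc, which is a clash. So $[y]<_p[z]$ when $R=p^+$.

Finally, the guard of a remaining conditional does not hold in $C$. By (7) and the choice of $\alpha$, it is false in the model, so the conditional is true. ∎

For the time bound we use the following result. Times refer to the word RAM.

**Fact** (Chen et al., 2024, Theorem 1.8). *A deterministic algorithm explicitly maintains the strongly connected components of a directed graph under arc insertions. With at most $N$ vertices and $N$ arcs, its total time is at most*
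$$\tau(N)=N\cdot e^{O(\log^{167/168}N\,\log\log N)}=N^{1+o(1)}.$$

In particular, we learn after each insertion which components have merged. Since the algorithm is deterministic, later insertions may depend on its earlier answers.

**Theorem 3 (Termination).** *Let $\mathcal P$ and $\mathcal S$ be given, and let constraints of section 3 with total size $m$ arrive one at a time. The rules can be applied deterministically so that, after each arrival, a normal form is reached and the consistency of the constraints so far is reported. The total time is*
$$O\big(\tau(O(km))+km\log^2(km)\big)=(km)^{1+o(1)}.$$
*Whenever the system is consistent, the total orders of a linear model can be listed in further time $O(km)$.*

*Proof.* We may assume that a bound on $m$ is known, so that vertices can be reserved in advance. Otherwise we restart whenever the input size doubles, which costs a constant factor.

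*Number of steps.* No rule creates variables or set terms. Each use of (Cycle) unites two classes of $\sim$, and each use of (Congr) unites two classes of $\approx$. So each of these rules is used at most $m$ times. Rule (Sort) is used at most $|\mathcal S|m$ times. Each occurrence of a subformula of the input enters $C$ at most once, so (Guard) is used at most $m$ times.

Thus only $O(m)$ equations, memberships, inclusions and precedence constraints ever enter $C$. Each contributes $O(k)$ arcs, and no arc is ever removed. We run the algorithm of the Fact on the disjoint union of the graphs $G_p$, at cost $\tau(O(km))$. It remains to find the applicable rules and the clashes.

*Partitions.* We store two partitions: the classes of $\sim$, and the components. Every element carries the name of its part. Every part has a list of *items*, consisting of its elements and the objects attached to them below. To unite two parts, we move the shorter list into the longer and rename the moved elements. Items are never discarded, so the list containing an item at least doubles whenever the item moves. There are $O(km)$ items, and hence $O(km\log(km))$ moves.

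*Rule (Cycle).* Each component records one of its variables, if it has any. When two components with recorded variables $x$ and $y$ merge, we queue the pair $(x,y)$. On removing the pair from the queue, we apply (Cycle) unless $x\sim y$ already holds. At most $O(km)$ pairs are queued. When the queue is empty, all variables of any one component are equivalent.

*Rule (Congr).* Each term $f(x)$ is an item attached to $x$. Each class has a balanced search tree, holding one representative term for each attribute that occurs among its terms. When a term is created, or a representative moves to a new class, we look up its attribute in the tree of that class. If the attribute is absent, we insert the term. Otherwise we apply (Congr) to the term and the representative found, which remains the representative. After each such operation, two terms are related by $\approx$ exactly when they have the same attribute and equivalent variables.

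*Rule (Sort) and (M)-arcs.* When $s(x)$ is first added, we scan the equations at $x$ to pass the sort on, and the memberships $x\in t$ to insert their arcs. When an equation or a membership is added, we scan the sorts of the variables concerned. This takes $O(km)$ operations in all.

*Clashes and rule (Guard).* The arrival of $\bot$ is noticed directly. The two ends of each strict arc are items in the partition into components. When a conditional enters $C$, the two sides of each equation in its guard become items in the partition into classes. When an item of either kind is created, and after each union that moves it, we test whether its partner lies in the same part. A union that brings two partners together moves one of them. So every clash and every satisfied guard equation is noticed when it arises.

A guard conjunct $s(x)$ that is not yet satisfied waits on a list indexed by $(s,x)$. Each conditional counts its unsatisfied conjuncts, and (Guard) is applied when the count reaches zero.

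Every operation above costs $O(\log(km))$ time, which gives the stated bound. When no work is pending, the system is in normal form. By Theorems 1 and 2, the input so far is then consistent exactly when no clash has been found. The total orders come from one topological sort of the components of each $G_p$. ∎

**Corollary 1.** *Consistency in Manandhar's logic, without immediate precedence, is decidable deterministically in time $m^{1+o(1)}$ for any fixed number of precedence symbols, and in time $m^{2+o(1)}$ for an unrestricted number.*

*Proof.* Use the translation of section 3 with $\mathcal S=\{\top\}$. At most $m$ precedence symbols occur. ∎

**Corollary 2.** *Satisfiability over $\mathbb Q$ of a set of Ord-Horn clauses of total size $m$ is decidable deterministically in time $m^{1+o(1)}$.*

*Proof.* Such a clause has the form $(x_1=y_1\wedge\dots\wedge x_j=y_j)\to x\mathrel{O}y$, with $O\in\{=,\ne,<,\le\}$. It is a constraint of our logic with $k=1$. A rational solution is a model with $p^I$ equal to $<$. Conversely, a linear model embeds in $\mathbb Q$. ∎

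Any other deterministic algorithm for incremental components can replace the Fact. The much simpler one of Haeupler et al. (2012) gives total time $O((km)^{3/2})$. Conversely, if the input consists only of constraints $x:p^*:y$, the classes of $\sim$ are exactly the components of the input graph. So maintaining normal forms is at least as hard as maintaining components.

### 4.2 Two Restrictions

Theorem 3 pays a factor $k$, and it does not allow guards that test membership or precedence. Both restrictions are necessary under the following conjecture, known as the *$k$-Cycle Hypothesis* (Ancona et al., 2019).

**Cycle hypothesis.** *For every $\delta>0$ there is an $\ell$ such that directed cycles of length $\ell$ cannot be detected in time $O(N^{2-\delta})$ in graphs with $N$ arcs.*

**Theorem 4 (Lower bounds).** *Assume the cycle hypothesis, and let $0<\gamma\le1$ and $\varepsilon>0$.*

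*(a) Consistency of systems of size $m$ in Manandhar's logic, with at most $m^\gamma$ precedence symbols, cannot be decided in time $O(m^{1+\gamma-\varepsilon})$.*

*(b) If our logic is extended by guards $y\in t$, or by guards $x:p^+:y$, then consistency cannot be decided in time $O(m^{2-\varepsilon})$, even for $k=1$.*

*Proof.* Fix $\ell$ and a graph with $N$ arcs and no isolated vertices. Colour coding (Alon, Yuster and Zwick, 1995) gives, in time $N\log^{O(1)}N$, a family of $O(\log N)$ vertex colourings such that every $\ell$-cycle is coloured $0,1,\dots,\ell-1$ in order by one of them.

For each colouring, keep only the arcs that go from some colour $i$ to colour $i+1$ modulo $\ell$. Give each vertex $v$ of colour $0$ a new copy $v'$, and redirect the arcs entering $v$ to $v'$. The result is an acyclic graph $D$ with $d\le N$ arcs. Let $Q$ be the set of vertices of colour $0$ that have an outgoing arc in $D$. The original graph has an $\ell$-cycle exactly when, for some colouring, some $v\in Q$ reaches $v'$ in $D$.

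Take the vertices of $D$ as variables. Let $C_D$ consist of $f(u)\subseteq f(w)$ for every arc $u\to w$, and $v\in f(v)$ for every $v\in Q$. If $v$ reaches $v'$, then $C_D$ entails $v\in f(v')$. Also, $C_D$ has a model on the vertex set of $D$ in which $f(w)$ is the set of vertices in $Q$ that reach $w$. In this model $f(v)=\{v\}$ for $v\in Q$.

(a) Split $Q$ into $O(d^{1-\gamma})$ groups of at most $d^\gamma$ vertices. For one group, add to $C_D$ the constraints $f(v):p_v^+:f(v')$, with a separate symbol $p_v$ for each $v$ in the group. If some such $v$ reaches $v'$, then $v$ must precede itself, and the system is inconsistent. Otherwise the model above satisfies the system, once each $p_v$ is interpreted by a total order starting with $v$.

Each of these systems has size between $d$ and $O(d)$. The supposed algorithm would therefore detect $\ell$-cycles in time $N^{2-\min(\varepsilon,\gamma)}\log^{O(1)}N$ for every fixed $\ell$, contrary to the hypothesis.

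(b) For membership guards, add *if* $v\in f(v')$ *then* $\bot$ to $C_D$ for every $v\in Q$. For precedence guards, take $u:p^+:w$ for every arc $u\to w$, together with *if* $v:p^+:v'$ *then* $\bot$ for every $v\in Q$. Either system is inconsistent if some $v$ reaches $v'$. Otherwise the first has the model above, and the second has the model in which $p^I$ is the arc relation of $D$. Both have size $O(d)$, so the hypothesis is contradicted as before. ∎

## 5 Linearisation with immediate precedence

Manandhar expresses that $x$ immediately precedes $y$ by the pair of constraints $x=p:y$ and $y=p^{-1}:x$. We write this pair as $x\lessdot_p y$ and allow it outside conditionals. It means that
$$p^I(\alpha(x))=\{\alpha(y)\}\quad\text{and}\quad (p^I)^{-1}(\alpha(y))=\{\alpha(x)\}.$$
In particular $\alpha(x)<_p\alpha(y)$. Looking at the first and the last step of a $p^I$-path, we also obtain, for every element $e$:

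(10) $\alpha(x)<_p e$ implies $\alpha(y)\le_p e$.

(11) $e<_p\alpha(y)$ implies $e\le_p\alpha(x)$.

Section 6.1 of his paper asks whether linear models can still be guaranteed. They can.

**Theorem 5 (Linearisation).** *If a system with immediate precedence constraints has a model $I,\alpha$, then it has a linear model with universe $\alpha(\mathcal V)$ and the same assignment on $\mathcal V$.*

*Proof.* Restrict all attributes and sorts to $U'=\alpha(\mathcal V)$, and fix $p$. Call a pair $(\alpha(x),\alpha(y))$ *tight* if $x\lessdot_p y$ is in the system. An element is the first member of at most one tight pair.

We list $U'$, keeping the listed set downward closed in $U'$ under $<_p$. If the element $e$ just listed starts a tight pair $(e,e')$, we list $e'$ next. This element is still unlisted, because $e<_p e'$ and $e$ has only just been listed. All its predecessors are listed, by (11). In every other case we list any minimal unlisted element.

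The resulting total order extends $<_p$ on $U'$ and makes each tight pair adjacent. Interpret $p$ by its successor relation. Then the immediate precedence constraints hold.

The value of each operand has been intersected with $U'$, and each order has been extended. So memberships, inclusions and precedence constraints that were true remain true. Equations and sort constraints keep their truth values, and hence so do guards. By induction on their structure, true conditionals remain true. ∎

### 5.1 Problem with immediate precedence

The difficulty lies in deciding consistency. Consider:

(12) $x\lessdot_p y\ \ \&\ \ x:p^+:z\ \ \&\ \ z:p^+:y$

By (10) this is inconsistent. The rules in section 7 of Manandhar (1995) add only $x=\exists p:y$ and $x=\exists p^+:y$, and find no clash. They are therefore incomplete. The next theorem shows that no polynomial-time repair exists unless P = NP.

Hardness of a similar kind is known for integer difference constraints combined with function symbols (Pratt, 1977). Neuhaus and Bröker (1997) prove NP-completeness of a different problem, recognition with word order domains. The point here is how little of the logic is needed.

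**Theorem 6 (Hardness).** *Consistency with immediate precedence is NP-complete. It is NP-hard even for systems consisting of one constraint $a\lessdot_p b$, constraints $x:p^*:y$ for the same $p$, and feature constraints $x=f:y$ for a single attribute $f$.*

*Proof.* By Theorem 5, a model of polynomial size can be guessed and checked. For hardness we reduce from 3-SAT. Write $x\le y$ for $x:p^*:y$, and $x=f^j:y$ for a chain of $j$ feature constraints through new variables. Start with:

(13) $a\lessdot_p b\ \ \&\ \ b=f:a\ \ \&\ \ a=f:c\ \ \&\ \ c=f:d\ \ \&\ \ d=f:b$

For each propositional variable $v$, introduce two variables $v$ and $\bar v$, called literals. For each literal $\lambda$, add $a\le\lambda$ and $\lambda\le b$. By (10) and antisymmetry, $\lambda$ takes one of the two distinct values $\alpha(a)$ and $\alpha(b)$. We read $a$ as false and $b$ as true.

For $j\in\{2,3\}$, define the following gadget, in which $l,r,u$ are new at each use:
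$$K_j(x,y,z):\quad x=f:l\ \ \&\ \ y=f^2:r\ \ \&\ \ l\le u\ \ \&\ \ u\le r\ \ \&\ \ u=f^j:z .$$
Suppose that $x$ is false and $y$ is true. By (13), both $l$ and $r$ then have the value of $c$, and so does $u$. Hence $z$ has the value of $b$ if $j=2$, and the value of $a$ if $j=3$. Thus

- $K_2(x,y,z)$ enforces the clause $x\vee\neg y\vee z$;
- $K_3(x,y,z)$ enforces the clause $x\vee\neg y\vee\neg z$.

For each $v$, add $K_2(v,b,\bar v)$ and $K_3(a,v,\bar v)$. These force $v$ and $\bar v$ to have opposite truth values. For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ of the formula, add $K_2(\lambda_1,\bar\lambda_2,\lambda_3)$, where $\bar\lambda_2$ is the complementary literal. Every model of the resulting system yields a satisfying assignment.

Conversely, suppose a satisfying assignment is given. Start with four elements $a<b<c<d$, let $f$ act on them as in (13), and send each literal to $a$ or $b$ according to its truth value. In each gadget, $f$ then determines $l$, $r$ and the variable between $y$ and $r$. There are three cases for $u$.

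1. If $x$ is false and $y$ is true, put $u=c$. The chain from $u$ ends at the value of $z$, because the clause of the gadget is satisfied.
2. If $x$ is true, then $l=a$ and $r\in\{c,d\}$. Let $u$ be a new element between $b$ and $c$.
3. If $x$ and $y$ are both false, then $l=c$ and $r=d$. Let $u$ be a new element between $c$ and $d$.

In cases 2 and 3, send the intermediate variables of $u=f^j:z$ to new elements placed after $d$, and define $f$ along this chain so that it ends at the value of $z$. Each new element belongs to only one gadget, so these definitions do not conflict.

Let $p^I$ be the successor relation of the resulting total order. Nothing has been placed between $a$ and $b$, so all constraints hold. ∎

The reduction uses only the half $a=p:b$ of the immediate precedence constraint. Manandhar (section 4.1) traces non-determinism to the combination of functional precedence and atoms. The proof shows that one functional precedence constraint causes NP-hardness even without atoms.

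## 6 Handling immediate precedence

The reduction depends on leaving open which signs are identical. In an application one may wish to keep signs distinct unless the other constraints identify them. Under this policy, immediate precedence is cheap.

Let $C$ be a clash-free normal form obtained by Theorem 3 from an input of size $m$. Let $J$ be a set of immediate precedence constraints on $\mathcal V$. Call a model *separating* if $\alpha(x)=\alpha(y)$ holds only when $x\sim y$.

**Theorem 7 (Separating models).** *Given $C$ and its graphs, one can decide deterministically in time $O(km+|J|)$ whether $C\cup J$ has a separating model.*

*Proof.* For each $p$, let $H_p$ be $G_p$ with an extra arc $x\to y$ for each $x\lessdot_p y$ in $J$. Let $H'_p$ also contain the reverse arcs $y\to x$. We test three conditions for every $p$.

1. The pairs $([x],[y])$ with $x\lessdot_p y$ in $J$ form vertex-disjoint simple directed paths. We call these paths *blocks*; a class in no such pair is a block by itself.
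2. No component of $H_p$ contains two inequivalent variables.
3. No component of $H'_p$ contains variables from two different blocks.

The tests take time linear in the total size of the graphs.

Suppose that a separating model exists. By Theorem 5 we may take it to be linear with universe $\mathcal V/{\sim}$. Condition 1 then holds, and each block is an interval of the order. By the proof of Theorem 1, no segment of $G_p$ leads backwards in this order, and neither does an extra arc of $H_p$. This gives condition 2. The reverse arcs stay inside a block, so no walk between variables in $H'_p$ leads to an earlier block. This gives condition 3.

Suppose now that the conditions hold. The variables of a block lie in one component of $H'_p$, and by condition 3 different blocks lie in different components. Order the blocks by a topological sort of these components, and order each block along its path. This order satisfies $J$.

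It also has property (9). Let $G_p$ have a walk from $y$ to $z$. If $y$ and $z$ lie in different blocks, the topological sort puts $[y]$ first. If they lie in one block and $[z]$ came strictly before $[y]$, then $H_p$ would also have a walk from $z$ to $y$, contrary to condition 2. The proof of Theorem 2 works for any total orders with property (9), so it yields a separating model of $C\cup J$. ∎

## 7 Conclusions

For a fixed set of precedence relations and sorts, Manandhar's logic can be checked deterministically and incrementally in almost-linear total time. The same holds after adding sorted LP rules and guards on equations and sorts. Under the cycle hypothesis, this bound extends neither to polynomially many precedence relations nor to guards on membership or precedence.

Immediate precedence never prevents linearisation, but one occurrence of it makes consistency NP-complete. It can be handled in linear additional time, for fixed $k$, if no further signs may be identified.

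The bound of Theorem 3 is amortised over additions of constraints and does not cover their retraction. We have not implemented the procedure.

## References

N. Alon, R. Yuster and U. Zwick. 1995. Color-coding. *Journal of the ACM* 42(4).

B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams and N. Wein. 2019. Algorithms and hardness for diameter in dynamic graphs. *ICALP*. arXiv:1811.12527.

M. Bodirsky and J. Kára. 2010. A fast algorithm and Datalog inexpressibility for temporal reasoning. *ACM Transactions on Computational Logic* 11(3). arXiv:0805.1473.

L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg. 2024. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. *STOC*. arXiv:2311.18295 (theorem numbering follows this version).

W. F. Dowling and J. H. Gallier. 1984. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming* 1(3).

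P. J. Downey, R. Sethi and R. E. Tarjan. 1980. Variations on the common subexpression problem. *Journal of the ACM* 27(4).

H. Ganzinger and D. McAllester. 2001. A new meta-complexity theorem for bottom-up logic programs. *IJCAR*.

B. Haeupler, T. Kavitha, R. Mathew, S. Sen and R. E. Tarjan. 2012. Incremental cycle detection, topological ordering, and strong component maintenance. *ACM Transactions on Algorithms* 8(1). arXiv:1105.2397.

S. Manandhar. 1995. Deterministic consistency checking of LP constraints. *EACL*. arXiv:cmp-lg/9502017.

F. Morawietz. 1995. Formalization and parsing of typed unification-based ID/LP grammars. arXiv:cmp-lg/9502020.

B. Nebel and H.-J. Bürckert. 1995. Reasoning about temporal relations: a maximal tractable subclass of Allen's interval algebra. *Journal of the ACM* 42(1).

G. Nelson and D. C. Oppen. 1979. Simplification by cooperating decision procedures. *ACM Transactions on Programming Languages and Systems* 1(2).

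P. Neuhaus and N. Bröker. 1997. The complexity of recognition of linguistically adequate dependency grammars. *ACL/EACL*. arXiv:cmp-lg/9709001.

V. R. Pratt. 1977. Two easy theories whose combination is hard. Technical report, MIT.

M. Reape. 1993. *A Formal Theory of Word Order: A Case Study in West Germanic*. PhD thesis, University of Edinburgh.

M. Vilain and H. Kautz. 1986. Constraint propagation algorithms for temporal reasoning. *AAAI*.
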